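# When Everyone Acts on a Counterfactual Explanation: Termination and Undecidability for Optimization-Based Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of an optimization-based decision tells an individual how far her weight in the objective must rise for her request to be met. We ask whether the process ends if everyone follows this advice and asks again when displaced. We assume unbounded integer weights and upper-bound requests that can all be met by one feasible solution. With binary variables, each individual acts at most once. With four-valued variables, termination is undecidable for one fixed model, even though at most one individual is dissatisfied at a time, every explanation asks for one unit, and a solution satisfying everyone is always within two units of optimal. This model can be realized as single-machine scheduling with time windows. With three values, the existence of an endless run is undecidable, but termination is decidable whenever it does not depend on who acts first. If weights are real, their total increase is bounded, yet termination under round-robin order remains undecidable.

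## 1 Introduction

One purpose of explaining an automated decision is to let its subject act to change it. With this goal, Korikov *et al.* [2021] explain the decisions of an optimization model by the smallest change to the questioner's own weight that would have produced the outcome she wants. They compute this change in closed form for binary variables and by binary search for integer variables.

For example, a patient may be told that one more point of acuity would have secured an earlier appointment. Suppose that she obtains a second opinion and gains the point. The new schedule delays another patient, who has the same right to an explanation and the same opportunity to act. If some schedule would satisfy all the patients, do they eventually stop?

In this paper, we call this process an *explanation race*. For jointly satisfiable upper-bound requests and unbounded integer weights, we show that its worst-case behavior changes twice as the variable domains grow.

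- With two values, everyone acts at most once (Theorem 1).
- With four values, termination is undecidable, even when there are no ties and no choice of who acts next (Theorem 2). The same race occurs in a single-machine scheduling problem (Proposition 1).
- With three values, the existence of an endless race is undecidable, but termination is decidable if all orders of action agree on it (Theorem 3). The number four in Theorem 2 is therefore the least possible.

We also identify two classes of integer models in which every race ends, and show that real weights bound the escalation without making round-robin termination decidable.

Section 2 gives background and Section 3 defines the race. Sections 4 and 5 treat binary and integer variables. The remaining sections discuss limitations and earlier work.

## 2 Background

### 2.1 Nearest Counterfactual Explanations

Let $X\subseteq\{0,\dots,M\}^n$ be a feasible set and $c\in\mathbb N_0^n$ a weight vector. The forward problem is $\min\{c\cdot x:x\in X\}$. Individual $j$ has the *request* $x_j\le m_j$, and a solution that meets it is a *foil* for $j$. Assume that a foil exists.

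We say that $j$ *has a question* if none of her foils is optimal. Her Nearest Counterfactual Explanation (NCE) is then the integer closest to $c_j$ that, substituted for $c_j$, makes a foil optimal.

By Theorem 2 of Korikov *et al.* [2021], there is a real threshold $t^*>0$ such that a foil is optimal for $c+\tau e_j$ exactly when $\tau\ge t^*$. Here $e_j$ is the $j$th unit vector. Hence the NCE raises $c_j$ by $\lceil t^*\rceil$.

### 2.2 Counter Machines

A counter machine has finitely many counters $k_i\in\mathbb N_0$ and finitely many instructions. One is the halting instruction $h$. Every other instruction $q$ has one of two forms:

- $\mathrm{inc}(i,q')$: add one to $k_i$ and go to $q'$.
- $\mathrm{test}(i,q^0,q^+)$: if $k_i=0$, go to $q^0$; otherwise subtract one from $k_i$ and go to $q^+$.

There is a machine $\mathcal U$ for which it is undecidable, given the initial counter vector $k$, whether $h$ is reached [Minsky, 1967]. We fix such a machine.

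## 3 Problem Definition

An instance $\langle X,c,m\rangle$ consists of a forward problem and requests $m\in\{0,\dots,M\}^n$. An individual who wants nothing has $m_j=M$.

**Definition 3.1** (Explanation Race). *In one step, an individual who has a question acts by replacing her weight with her NCE. A race is a sequence of steps, starting from $c$, that continues as long as someone has a question. It ends if it is finite and is endless otherwise.*

Several individuals may have questions at once, so an instance may have many races.

### 3.1 Restrictions

As in the original setting, an explanation changes only the questioner's weight, weights appear only in the objective, and weights have no upper limit. We add two restrictions.

1. All requests are upper bounds, such as a request to be seen by a given time.
2. The requests are *jointly satisfiable*: some $x^\circ\in X$ has $x^\circ\le m$.

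The second restriction excludes races driven by a real shortage. It also gives us a bounded potential. Define the *score* of $x$ as $c\cdot(x-m)$ and the *level* as
$$g(c)=\min_{x\in X}c\cdot(x-m).$$
The solutions of minimum score are the optimal solutions. Let $c^0$ be the initial weights, and let $G=c^0\cdot x^\circ-\min_{x\in X}c^0\cdot x$. Since weights only rise, throughout a race
$$g(c)\le c\cdot(x^\circ-m)\le c^0\cdot(x^\circ-m)=g(c^0)+G.\tag{1}$$

**Lemma 1.** *Suppose that $j$ has a question, with threshold $t^*$.*

1. *Raising $c_j$ by $t^*$ increases the level by at least $t^*$.*
2. *If $c$ is integral, raising $c_j$ by $t=\lceil t^*\rceil$ gives $g(c+te_j)\ge g(c)+t-m_j$.*

*Proof.* The function $\phi(\tau)=g(c+\tau e_j)$ is the minimum of finitely many affine functions with slopes $x_j-m_j$. For $\tau<t^*$, every optimal solution has slope at least 1. Thus $\phi(\tau)\ge\phi(0)+\tau$ on $[0,t^*]$, which proves the first statement.

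At $\tau=t-1$, no foil is optimal and all scores are integers. Every foil therefore has score at least $\phi(t-1)+1\ge\phi(0)+t$. The last unit lowers a score by at most $m_j$, and afterwards a foil is optimal. □

## 4 Weighted Sum of Binary Variables

For $M=1$, replacing each $x_j$ by $1-x_j$ gives the selection problem of Korikov *et al.*: the total weight of the selected individuals is maximized, and the request is to be selected. Intuitively, an individual who acts adds optimal solutions without removing any.

**Theorem 1.** *If $M=1$, each individual acts at most once in any race, and the weights rise by at most $G$ in total.*

*Proof.* An acting individual $j$ has $m_j=0$. Raising $c_j$ leaves the costs of her foils unchanged and increases all other costs equally. Her NCE therefore raises $c_j$ by exactly the difference between the cost of her best foil and the optimum. Every previously optimal solution remains optimal.

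So the optimal set only grows, and once it contains a foil for $j$, she never has another question. The bound on the total follows from Lemma 1 and (1). □

**The Scope of the Result.** Theorem 1 covers, for example, the 0-1 knapsack problem and weighted MaxSAT. A race may end in a tie between solutions that satisfy different people. Even if the losers of such ties keep raising their weights, none needs to add more than $G+1$. Indeed, $x^\circ$ vanishes on every raised coordinate. So if $c_j-c^0_j>G$, every $x$ with $x_j=1$ satisfies
$$c\cdot x>c^0\cdot x+G\ge c^0\cdot x^\circ=c\cdot x^\circ.$$

## 5 Weighted Sum of Integer Variables

A third value already permits an endless race. Let
$$X=\{(0,2,0),(2,0,1),(1,1,2)\},\qquad m=(1,1,2).$$
At $c=(s,s,1)$, the costs are $(2s,2s+1,2s+2)$, and the second individual is told to add one unit. The costs become $(2s+2,2s+1,2s+3)$, and the first individual is told to add one unit. We are now at $(s+1,s+1,1)$. The third solution would satisfy everyone, but it stays two units above the optimum forever.

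### 5.1 Theoretical Results

We show that no algorithm can recognize such situations in general.

**Theorem 2.** *There is a fixed set $X\subseteq\{0,1,2,3\}^n$, with jointly satisfiable requests $x_j\le2$, and a computable map from inputs $k$ of $\mathcal U$ to positive integer weights, such that the race from these weights has the following properties.*

1. *At all times, the optimal solution is unique and at most one individual has a question.*
2. *Every explanation raises a weight by exactly one.*
3. *One fixed solution meets all requests and always costs at most two more than the optimum.*
4. *The race ends if and only if $\mathcal U$ halts on $k$. In that case, the final optimal solution meets all requests.*

*Consequently, it is undecidable from the initial weights whether the race on $X$ ends.*

Intuitively, each solution but one disappoints exactly one individual. When that solution is optimal she acts, which adds a fixed vector to the list of costs. We store the counters in the costs of solutions that are currently suboptimal. We begin with a lemma that lets us prescribe the initial costs.

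**Lemma 2.** *Let $R$ and $J$ be finite sets, let $M\ge1$, and let $\xi_j\in\{0,\dots,M\}^R$ for $j\in J$. There is a set $X=\{x^r:r\in R\}$ with $x^r_j=\xi_j(r)$ for $j\in J$, and with all other coordinates binary, that has the following property. For every $u\in\mathbb Z^R$, one can compute positive integer weights $c$ such that $c\cdot x^r-u(r)$ does not depend on $r$.*

*Proof.* For each $s\in R$, add an individual whose variable is 1 in $x^s$ and 0 in all other solutions. Give her weight $L+u(s)-\sum_j\xi_j(s)$, with $L$ large enough to make these weights positive. Give each $j\in J$ weight 1. Then $c\cdot x^r=L+u(r)$. □

When $m_j\ge1$ for all $j$, the added individuals never have a question. In the constructions below, we identify $r$ with $x^r$ and describe cost vectors up to a common additive constant.

*Proof of Theorem 2.* Let $R$ contain every instruction $q$ of $\mathcal U$, together with two new elements $q_1,q_2$ for each $q\ne h$. Let $z_i\in\{0,1\}^R$ be the indicator of the set $\{q_2:q\text{ tests counter }i\}$. Put
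$$\rho=\mathbf 1+2\sum_i k_iz_i.$$
The configuration with instruction $q$ and counters $k$ is represented by the cost vector $\rho-e_q$. Its unique minimum is at $q$.

For each $r\ne h$, the following table defines a vector $d_r\in\mathbb Z^R$. The last column will be used to check the simulation.

| Instruction $q$ | $r$ | $d_r$ | Costs after adding $d_r$ |
|---|---|---|---|
| $\mathrm{inc}(i,q')$ | $q$ | $2e_q-e_{q_1}+z_i$ | $\rho+e_q-e_{q_1}+z_i$ |
| | $q_1$ | $2e_{q_1}-e_q-e_{q_2}+z_i$ | $\rho+e_{q_1}-e_{q_2}+2z_i$ |
| | $q_2$ | $e_{q_2}-e_{q_1}-e_{q'}$ | $\rho+2z_i-e_{q'}$ |
| $\mathrm{test}(i,q^0,q^+)$ | $q$ | $e_q-e_{q_1}-2e_{q_2}$ | $\rho-e_{q_1}-2e_{q_2}$ |
| used if $k_i=0$ | $q_2$ | $2e_{q_2}+e_{q_1}-e_{q^0}$ | $\rho-e_{q^0}$ |
| used if $k_i>0$ | $q_1$ | $e_{q_1}-e_{q^+}-2(z_i-e_{q_2})$ | $\rho-2z_i-e_{q^+}$ |

In every row,
$$d_r(r)-d_r(s)\in\{1,2,3\}\qquad\text{for all }s\ne r.\tag{2}$$
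Introduce an individual $j_r$ for each $r\neq h$, with
$$\xi_{j_r}(s)=3-d_r(r)+d_r(s).$$
Apply Lemma 2, taking $u$ to represent the initial configuration. The set $X$ does not depend on the input.

By (2), the variable of $j_r$ equals 3 in solution $r$ and lies in $\{0,1,2\}$ in every other solution. Hence $h$ meets all requests. If $r\ne h$ is the unique optimum, then $j_r$ is the only individual with a question. Raising her weight by one adds $d_r$ to the costs, up to a constant. If this makes another solution optimal, it is her NCE.

We now follow the race from $\rho-e_q$, in two cases.

a) Let $q$ be an increment. The first three vectors in the last column have their unique minima at $q_1$, $q_2$ and $q'$, respectively. In each, the minimum is 0 and all other entries are at least 1. So $j_q,j_{q_1},j_{q_2}$ act in turn, each by one unit. The resulting vector represents the next configuration.

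b) Let $q$ be a test. After $j_q$ adds one unit, the entry at $q_1$ is 0, the entry at $q_2$ is $2k_i-1$, and all others are at least 1. If $k_i=0$, the unique optimum is $q_2$, and a unit raise by $j_{q_2}$ gives $\rho-e_{q^0}$. If $k_i>0$, the unique optimum is $q_1$, and a unit raise by $j_{q_1}$ gives $\rho-2z_i-e_{q^+}$. Either way, the result represents the next configuration.

By induction, the race follows $\mathcal U$ and ends exactly when $h$ is reached. This proves properties 1, 2 and 4. In every cost vector above, the entry at $h$ is at most 1 and the minimum is at least $-1$, which proves property 3. □

It follows that no computable function of the initial weights bounds the length of those races on $X$ that do end. The construction uses three acting individuals per instruction, so the universal machine of Korec [1996], with 22 increment and test instructions, needs 66 of them.

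### 5.2 Appointment Scheduling

The set in Theorem 2 is given as a list. We next realize it with one doctor and appointments that have durations and time windows. Formally, jobs run without preemption on one machine, start at integer times, and have release dates and hard deadlines. The objective is the weighted sum of completion times. The *delay* of a job is its start time minus its release date.

**Proposition 1.** *Let $X=\{x^0,\dots,x^{N-1}\}\subseteq\{0,1,2,3\}^n$ with $n\ge2$. There is a single-machine instance with time windows, containing $n$ unit jobs called patients, in which the feasible vectors of patient delays are exactly*
$$\{x\in\{0,1,2,3\}^n:x\ge x^r\text{ for some }r\}.$$
*Consequently, termination of the race is undecidable for one fixed such instance, with only the initial weights varying.*

*Proof.* Number the patients $0,\dots,n-1$, let $j^+=(j+1)\bmod n$, and let $K=10Nn^2$. Define
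$$\alpha_{rj}=r+Nj,\qquad\beta_{rj}=-r+Nnj,\qquad\gamma_{ij}=N(i+nj).$$
Unit jobs with windows of length one divide the horizon into gaps. For each $j$, there are

- one *session*, of length $4(3K+\gamma_{jj})+4$, whose last four slots form the window of patient $j$;
- $N-1$ *spare gaps*, each of length $4(3K+\gamma_{j^+j})+3$.

For each $r$ and $j$, add a job $A_{rj}$ of length $4(2K+\alpha_{rj})+x^r_j$ and a job $B_{rj}$ of length $4(K+\beta_{rj})$. Their window is the whole horizon.

Consider a feasible schedule. A gap with parameter $\gamma$ has $4(3K+\gamma)+3<13K$ slots available for these jobs. It cannot hold two $A$-jobs, nor one $A$-job and two $B$-jobs. There are $nN$ gaps and $nN$ jobs of each kind, so every gap holds one of each. Their parameters satisfy $\alpha+\beta\le\gamma$.

Summed over all gaps, both sides of this inequality equal $N^2(n+1)\sum_j j$. Equality therefore holds in every gap. If $A_{ri}$ and $B_{sj}$ share a gap with parameter $\gamma_{i'j'}$, then
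$$r-s+N(i+nj)=N(i'+nj'),$$
which forces $r=s$, $i=i'$ and $j=j'$.

Thus session $j$ holds $A_{r_jj}$ and $B_{r_jj}$ for some $r_j$. The spare gaps of $j$ hold the pairs $A_{rj^+},B_{rj}$ for all $r\ne r_j$. Hence $r_{j^+}=r_j$, and all sessions use the same $r$. At most three slots follow a patient in her session, so both long jobs precede her. Her delay is therefore at least $x^r_j$.

Conversely, for any $r$, the arrangement just described fits and allows every delay vector $x$ with $x^r_j\le x_j\le3$.

Finally, give the patients the weights and requests of Theorem 2. Give all other jobs weight zero and no request. The objective is then $c\cdot x$ plus a term independent of the schedule. Since the patients' weights are positive, the optimal delay vectors are exactly the optimal points of $X$. The two races are therefore identical. □

Some structure in the constraints is needed for this behavior.

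**Proposition 2.** *With jointly satisfiable requests and integer weights, every race ends in each of the following cases.*

1. *$X$ is the set of completion-time vectors of the orderings of jobs with positive durations on one machine, without time windows.*
2. *$X$ is the set of integer points of a polytope $\{x:Ax\le b\}$, with $A$ totally unimodular and $b$ integral. In this case, a race has at most $G$ steps.*

*Proof.* For the first case, suppose that a race is endless. Let $S$ be the set of individuals who act infinitely often, and let $P$ be their total duration. Their weights tend to infinity while all others stay bounded. Optimal schedules order jobs by non-increasing ratio of weight to duration [Smith, 1956], so eventually every optimal schedule completes all of $S$ by time $P$. But the member $j$ of $S$ who finishes last in $x^\circ$ has $m_j\ge x^\circ_j\ge P$. She eventually has no further questions, a contradiction.

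For the second case, suppose that $j$ acts. At $c+t^*e_j$, a foil is optimal and, by continuity, so is a non-foil. The optimal face therefore meets both $x_j=m_j$ and $x_j=m_j+1$. By total unimodularity, these two slices contain integer points $y$ and $z$, respectively. Their costs at $c+t^*e_j$ are equal, so $t^*=c\cdot(y-z)$ is an integer. By Lemma 1, every step increases the level by at least one, and (1) gives the bound. □

### 5.3 Three-Valued Variables

For $M=2$, anyone who acts has $m_j\le1$, so by Lemma 1 the level never falls. This rules out an analogue of Theorem 2, although a weaker form of undecidability survives.

**Theorem 3.** *Let $M=2$, with integer weights and jointly satisfiable requests.*

1. *There is an algorithm that, given an instance, outputs either a race that ends or an endless race, described by a finite prefix and a repeating block. In particular, termination is decidable on instances where either all races end or none does.*
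2. *For one fixed $X$ with requests $x_j\le1$, it is undecidable from the initial weights whether an endless race exists. It is also undecidable whether the race ends when individuals act according to a certain fixed priority order.*

*Proof.* By Lemma 1, a step that preserves the level is a unit raise. If $j$ takes it, the score vector in $\mathbb Z^X$ changes by $a_j$, where $a_j(x)=x_j-m_j$.

Call a finite prefix of a race *looping* if, for some $p\ge1$, its last $2p$ steps preserve the level, they consist of a sequence $j_1,\dots,j_p$ performed twice, and
$$\delta=a_{j_1}+\dots+a_{j_p}\ge0.$$

We first show that the block of a looping prefix can be repeated forever. Let $g$ be its level, and let $v^0,\dots,v^p=v^0+\delta$ be the score vectors along the first repetition. Both $v^i$ and $v^i+\delta$ have minimum $g$. Hence some $x$ has $v^i(x)=g$ and $\delta(x)=0$.

It follows that, for every $\ell\ge0$, the vector $v^i+\ell\delta$ has minimum $g$ and its minimizers are among those of $v^i$. For $i<p$, individual $j_{i+1}$ therefore has a question at $v^i+\ell\delta$. A unit raise gives $v^{i+1}+\ell\delta$, again with minimum $g$. The score of a new minimizer did not increase, so it is a foil for $j_{i+1}$. The unit raise is thus her NCE, as required.

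Next, we show that a looping prefix exists if no race ends. Levels are integers and are bounded by (1), so some reachable weight vector has the largest reachable level $g$. Every step in every continuation from this vector preserves the level.

Take one endless continuation. Its score vectors are integral and bounded below by $g$. Dickson's lemma [Dickson, 1913] states that an infinite sequence in $\mathbb N_0^d$ has a term that is coordinatewise at most a later term. So the continuation has a stretch $v^0,\dots,v^p$, with actors $j_1,\dots,j_p$, such that $\delta=v^p-v^0\ge0$.

This stretch can be performed again. Suppose that $v^i+\delta$ has been reached, with $i<p$. It has minimum $g$, so its minimizers are among those of $v^i$, and $j_{i+1}$ has a question. Her step preserves the level and therefore leads to $v^{i+1}+\delta$. By induction, we obtain a looping prefix.

The algorithm enumerates prefixes of races by increasing length until it finds one that ends or is looping. There are finitely many prefixes of each length, so it halts. This proves the first statement.

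For the second statement, we again use Lemma 2. The set $R$ contains the *control elements*: every instruction $q$, and $q_1,q_2$ for each $q\ne h$. It also contains an element $y_i$ for each counter and elements $w_q,w'_q$ for each test. Put
$$Y_i=\{y_i\}\cup\{w_q:q\text{ tests }i\},\qquad W_i=\{w'_q:q\text{ tests }i\}.$$
Configuration $(q,k)$ is represented by cost 0 at $q$, cost 1 at every other control element, and cost $k_i+1$ on $Y_i\cup W_i$.

Write $[P\mid Q]$ for an individual whose variable is 2 on $P$, 0 on $Q$, and 1 elsewhere. She has a question exactly when all optimal solutions lie in $P$. Up to a constant, her unit raise adds 1 to the costs on $P$ and subtracts 1 on $Q$.

For $q=\mathrm{inc}(i,q')$, introduce
$$[\{q\}\cup Y_i\mid q_1]\quad\text{and}\quad[\{q_1\}\cup W_i\mid q'].$$
For $q=\mathrm{test}(i,q^0,q^+)$, introduce

- (a) $[q\mid q_1,y_i]$,
- (b) $[q_1\mid\{q^+\}\cup W_i\cup(Y_i\setminus\{y_i\})]$,
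- (c) $[q_1,y_i\mid q_2]$,
- (d) $[q_2\mid w_q,w'_q]$,
- (e) $[w_q,w'_q\mid q^0]$.

No set $P$ contains $h$, so $h$ meets all requests. In each step below, a unit raise makes a foil optimal and is therefore the NCE.

At an increment, the two individuals are forced to act in turn, and they produce the next configuration. At a test, only (a) can act first. She leaves cost 0 at $q_1$ and cost $k_i$ at $y_i$.

If $k_i=0$, the optimal sets are then successively $\{q_1,y_i\}$, $\{q_2\}$ and $\{w_q,w'_q\}$. Each lies in exactly one set $P$. Thus (c), (d) and (e) act, producing the next configuration.

If $k_i>0$, the optimal set is $\{q_1\}$, and exactly (b) and (c) have questions. If (b) acts, the next configuration results. If (c) acts, (d) must follow. All costs are then at least 1 and $h$ has cost 1, so $h$ is optimal and the race ends.

Hence an endless race exists if and only if $\mathcal U$ does not halt. Any priority order that places each (b) before the corresponding (c) follows $\mathcal U$ exactly. □

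### 5.4 Real Weights

The endless races above rely on rounding $t^*$ up to an integer. Suppose instead that an individual raises her weight by exactly $t^*$. In a *round-robin* race, individuals are polled in a fixed cyclic order, and each acts if she has a question.

**Theorem 4.** *With real weights and jointly satisfiable requests, the weights rise by at most $G$ in total in any race. However, for one fixed $X\subseteq\{0,1,2,3\}^n$, requests $x_j\le1$ and one fixed cyclic order, it is undecidable from the integer initial weights whether the round-robin race ends.*

*Proof.* The first claim follows from Lemma 1 and (1).

For the second, let $R$ consist of two elements $f$ and $o$ and further elements called *registers*. For disjoint sets $I,O$ of registers, write $I\to O$ for an individual whose variable is 0 on $I$, 3 on $O$, 1 at $o$, and 2 elsewhere. Solution $o$ meets all requests.

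The *content* of a register is its cost minus that of $f$, and the *margin* is the cost of $o$ minus that of $f$. Suppose that all contents are nonnegative and the margin is positive. Then $f$ is optimal, and $I\to O$ has a question exactly when the least content $y$ in $I$ is positive.

A raise by $\tau$ subtracts $2\tau$ from each content in $I$, adds $\tau$ to each content in $O$, and subtracts $\tau$ from the margin. If the margin is at most $y/2$, her action makes $o$ optimal and ends the race. Otherwise, she raises her weight by $y/2$. This removes $y$ from each register in $I$ and adds $y/2$ to each register in $O$.

Use registers $S_q,S'_q$ for the instructions, $C_i,C'_i$ for the counters, and $H_1,\dots,H_4$. One round polls the following individuals in three phases.

1. For each $q=\mathrm{inc}(i,q')$, poll $S_q\to\{S'_{q'},C'_i\}$. For each $q=\mathrm{test}(i,q^0,q^+)$, poll $\{S_q,C_i\}\to S'_{q^+}$ and then $S_q\to S'_{q^0}$. Also poll $S_h\to\{H_1,\dots,H_4\}$.
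2. For each counter, poll $C_i\to C'_i$.
3. Poll every $S'_q\to S_q$, every $C'_i\to C_i$, and every $H_\ell\to S_h$.

Represent $(q,k)$ *at scale $s$* by content $s$ in $S_q$, content $k_is$ in $C_i$, and zero elsewhere. Suppose that $q\ne h$ and that the margin remains positive. The first two phases put $s/2$ into the primed register of the next instruction, and $s/2$ times the new value of counter $i$ into $C'_i$. In particular, the second individual of a test acts exactly when $C_i$ was empty. The third phase then produces the next configuration at scale $s/4$. The raises in this round total at most $s(1+\sum_ik_i)$.

Let $\kappa$ be the sum of the initial counters. Using Lemma 2, start at scale 1 with margin $2\kappa+3$. After $T$ instructions, the counters sum to at most $\kappa+T$. So the raises made before $h$ is reached total at most
$$\sum_{T\ge0}(1+\kappa+T)4^{-T}=\tfrac43(1+\kappa)+\tfrac49<2\kappa+2.$$
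If $\mathcal U$ does not halt, the margin stays above 1 and someone acts in every round.

If $\mathcal U$ halts, $S_h$ receives some content $s>0$. Each later round puts $s/2$ into every $H_\ell$ and returns $4\cdot s/4=s$ to $S_h$. This uses at least $s/2$ of the margin per round, so the race ends. □

## 6 Discussion and Limitations

For a single questioner, moving from binary to integer variables costs only a logarithmic number of forward solves [Korikov *et al.*, 2021]. Once explanations are acted upon, the same move takes us from at most $n$ steps to undecidability. The difficulty does not come from the forward problem, since $X$ in Theorem 2 is a fixed finite list.

Nor does Theorem 2 depend on a convention about ties. Kurtz *et al.* [2026] distinguish weak explanations, which make some foil optimal, from strong ones, which make all optimal solutions foils. The optimum in Theorem 2 is always unique, so the two notions give the same race. Our other theorems concern weak explanations. For those, a race can end without any one optimal solution satisfying everybody.

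We assumed that individuals can always act and do exactly as advised. A cap on integer weights would stop every race, but it can leave someone with an explanation she is not allowed to follow. By the remark after Theorem 2, no cap computable from the initial weights accommodates all the races that would have ended on their own.

Our negative results are worst-case constructions and do not show that endless races are common. Proposition 1 uses hard deadlines and jobs of weight zero, and we do not know whether release dates alone suffice. Theorem 4 uses a prescribed order, and we have not determined whether that is necessary.

## 7 Related Work

The explanations we iterate are those of Korikov *et al.* [2021]. Later work treats more general questions and several mutable weights [Korikov and Beck, 2021; 2023], as well as linear programs [Kurtz *et al.*, 2026]. Engelhardt *et al.* [2025] show that deciding whether an explanation exists for an integer program is $\Sigma_2^p$-complete, even with one mutable constraint. These works concern one explanation. To our knowledge, the termination of repeated explanations for optimization models has not been studied.

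The closest work in motivation is on recourse for classifiers with many agents. O'Brien and Kim [2021] study the effect of one agent's recourse on others, and Altmeyer *et al.* [2023] study the model shifts caused by repeated recourse. Fonseca *et al.* [2023] show by simulation that competition for a fixed number of places invalidates recommendations. Yang and Zhu [2026] analyze the equilibria of a dynamic selection game, and Jabbari [2026] also considers recourse under competition. The observation that one person's recourse can undo another's belongs to this literature. Our contribution is to determine when the resulting process can be predicted under combinatorial constraints.

With real weights, a step of the race is a coordinate ascent step on the Lagrangian function $g$. Voráček and Werner [2024] prove convergence of a related coordinate method for piecewise-affine functions under a boundedness assumption. Rounded raises resemble the bid increments of the auction algorithm [Bertsekas, 1988]. Other natural dynamics are known to simulate computation, including no-regret learning in games [Andrade *et al.*, 2023].

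Several of our tools are borrowed. Computing by letting the smallest entry of a vector trigger a fixed addition is the idea of the programming language *The Waterfall Model*, due to ais523. Theorem 2 fits this idea within the narrow range (2) while avoiding ties. The first part of Theorem 3 adapts the self-covering argument for vector addition systems [Karp and Miller, 1969], and the second uses the standard device of testing for zero by priorities. The packing in Proposition 1 follows classical reductions for matching and sequencing problems [Garey and Johnson, 1979].

## 8 Conclusion

We asked whether individuals with compatible upper-bound requests stop raising their weights if each follows her nearest counterfactual explanation. With unbounded integer weights, they always do in binary models. With three values, the outcome is decidable when it is independent of the order of action. With four values, it is undecidable even when every step is forced, and the same race occurs in single-machine scheduling with time windows. Exact and inexpensive explanations for each individual therefore do not guarantee a predictable outcome when everyone acts on them.
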